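\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}

\title[Worst--case size of functional CUSUM tests]
{The worst--case size of functional CUSUM tests with any number of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum CUSUM test for a change in the mean of functional data is
computed from $d$ estimated principal components. It is calibrated with
Brownian bridges or, when $d$ is large, with a normal law. We ask how large
its size can be if the sample size, the distribution of the curves and $d$
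are all unrestricted. For exchangeable observations, the Brownian bridge
P--value turns out to be valid up to an absolute constant factor, at every
level. This follows from a dimension--free inequality: the tail of the
supremum of an empirical process with weights in a Hilbert space is at most
a constant times the tail, at the same threshold, for the Brownian bridge
with the same covariance.

As $d\to\infty$, we find the worst--case size to second order. For a
nominal level $\alpha<1/2$ it is $\alpha+o(d^{-1/6})$ with Brownian bridge
critical values. With normal critical values it exceeds $\alpha$ by an
explicit multiple of $d^{-1/6}$. This accounts for an overrejection seen in
earlier simulations and leads to a simple correction.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{s:intro}

Many change--point procedures for curves begin by replacing each curve with
finitely many functional principal component (FPC) scores. The limit
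theorems behind them involve moments, gaps between eigenvalues, and a number
of components far below the sample size. This paper examines how far the
resulting P--values can be trusted without such conditions. We give the
answer first and then relate it to earlier work.

Let $X_1,\ldots,X_N$ be random elements of $L^2[0,1]$. Let
$\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat v_1,\hat v_2,\ldots$ be
the eigenvalues and eigenfunctions of
$\hat C=N^{-1}\sum_i(X_i-\bar X_N)\otimes(X_i-\bar X_N)$, and set
\begin{equation}\label{TNd}
T_{N,d}=\max_{1\le k\le N}\sum_{j=1}^d\frac1{N\hat\lambda_j}
\Bigl(\sum_{i=1}^k\langle X_i-\bar X_N,\hat v_j\rangle\Bigr)^2 .
\end{equation}
Ties among the eigenvalues are resolved by a rule depending only on
$\hat C$, and $T_{N,d}=0$ if $\hat\lambda_d=0$. Under the usual conditions,
the null limit of $T_{N,d}$ for fixed $d$ is
\[
K_d=\sup_{0\le x\le1}\sum_{j=1}^dB_j^2(x),
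\]
where $B_1,B_2,\ldots$ are independent Brownian bridges, cf.\
\citet{BGHK}. The law of $K_d$ was found by \citet{Kiefer}.
\citet[Corollary 3.1]{FHKS} let $d$ grow with $N$ and obtained a standard
normal limit for $(T_{N,d}-d/4)/(d/8)^{1/2}$. For Brownian curves their
conditions require $d=o(N^{1/320})$. Their simulations showed that this
normal test rejects far too often, and they advised against it. Their data
example, which uses a related statistic, shows how far practice is from the
theory: segmentation leads to ten FPC's computed from sixteen curves.

It is therefore natural to ask for the largest rejection probability that
can occur under the null hypothesis. Put
\[
\Pi_d(t)=\sup P\{T_{N,d}\ge t\},
\]
the supremum being over all $N$ and all exchangeable $X_1,\ldots,X_N$. Our
first result is that, with an absolute constant $c_*$,
\begin{equation}\label{intro1}
P\{K_d\ge t\}\le\Pi_d(t)\le c_*P\{K_d\ge t\}
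\qquad\text{for all $d$ and all $t$.}
\end{equation}
The upper bound extends to data--driven choices of $d$, and to fully
functional and ridge weighted statistics. Our second result is that, for
$z>0$ and $d\to\infty$,
\begin{equation}\label{intro2}
\Pi_d\bigl(d/4+z(d/8)^{1/2}\bigr)
=1-\Phi(z)+\kappa\varphi(z)d^{-1/6}+o(d^{-1/6}),
\end{equation}
where $\kappa=2.236\ldots$, and $\Phi$ and $\varphi$ are the standard normal
distribution function and density. The tail of $K_d$ has the same expansion.
Thus, to this order, the overrejection comes entirely from replacing $K_d$
by a normal variable. With the quantiles of $K_d$, letting $d$ increase
makes the test valid uniformly over all sample sizes and all exchangeable
distributions.

Later work on functional CUSUM tests has avoided the choice of $d$ by using
the $L^2$ norm \citep{ARS} or ridge weights \citep{KRW,ZF}. These papers
allow serial dependence, which we do not. Their calibration results are
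limit theorems under moment assumptions, so they do not control the relative
error of a small P--value in a given sample.

The closest predecessors of \eqref{intro1} belong to two lines of research.
The first treats a supremum in one dimension. It includes the inequality of
\citet{DKW}, its sharp form due to \citet{Massart}, and the two--sample
versions of \citet{WD}. Bounds for general weights and for permutation
statistics, such as those of \citet{MZ}, \citet{MS} and \citet{ZXDH}, lose a
constant in the exponent, and hence an unbounded factor in the probability.
The second line treats many dimensions at a single time point. Motivated by
Hotelling's test, \citet{P94} bounded the tail of the norm of a Rademacher
sum by a constant times the Gaussian tail, provided the Gram matrix of the
coefficients is a projection. \citet{CLT} covered Gram matrices of rank two
and conjectured the general case. That one--point inequality occurs as a
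step in our proof, and we follow Pinelis in passing from truncated moments
to tails. Our main concern is the supremum. Its cost depends on both the
level and the spectrum, and has to be matched with the Gaussian cost up to a
constant.

Corrections like the one in \eqref{intro2} are known for maxima of processes
with a curved mean, see \citet{Barbour}, \citet{DS} and \citet{Groeneboom}.
The first--order normal limit of $K_d$ appears in \citet{PY} and
\citet{AHHR}. The new feature of \eqref{intro2} is the supremum over all $N$
and all distributions.

Section~\ref{s:comp} states the general tail comparison.
Section~\ref{s:cp} applies it to change--point tests, and
Section~\ref{s:inc} deals with $d\to\infty$. The proofs are in the
appendices.

\section{\bf Uniform tail comparison}\label{s:comp}

Let $y_1,\ldots,y_N$ be nonrandom elements of a real Hilbert space. Denote
by $G=(g_{i\ell})=(\langle y_i,y_\ell\rangle)$ their Gram matrix and by
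$\gamma=(\gamma_1,\ldots,\gamma_N)$ its eigenvalues in decreasing order.
With $U_1,\ldots,U_N$ independent and uniform on $(0,1)$, define
\[
Y(x)=\sum_{i=1}^Ny_i\bigl(I\{U_i\le x\}-x\bigr),\qquad0\le x\le1 .
\]
The squared norm of the Gaussian process with the same covariance is
distributed as $\sum_j\gamma_jB_j^2(\cdot)$. We write
\[
p_\gamma(t)=P\Bigl\{\sup_{0\le x\le1}\sum_j\gamma_jB_j^2(x)\ge t\Bigr\}.
\]

\begin{theorem}\label{th:main}
There is an absolute constant $c_*$ such that for all $N$, all
$y_1,\ldots,y_N$ and all $t$,
\[
P\Bigl\{\sup_{0\le x\le1}\|Y(x)\|^2\ge t\Bigr\}\le c_*\,p_\gamma(t).
\]
\end{theorem}

We prove this by comparing both sides with the same function. Suppose
$\gamma_1>0$. Throughout, $Z,Z_0,Z_1,\ldots$ are independent standard normal
variables. Put $\chi=\sum_j\gamma_jZ_j^2$ and $m=\sum_j\gamma_j$. For $s>m$
let $\theta=\theta(s)\in(0,1/(2\gamma_1))$ solve
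$\sum_j\gamma_j/(1-2\theta\gamma_j)=s$, and set
\[
\Psi(s)=\bigl\{1+(s-m)(\theta/s)^{1/2}\bigr\}\,P\{\chi\ge s\}.
\]

\begin{theorem}\label{th:order}
There is an absolute constant $c$ such that for all $s>m$,
\begin{equation}\label{upper}
P\Bigl\{\sup_{0\le x\le1}\|Y(x)\|^2\ge s/4\Bigr\}\le c\,\Psi(s)
\end{equation}
and
\begin{equation}\label{twosided}
\Psi(s)/c\le p_\gamma(s/4)\le c\,\Psi(s).
\end{equation}
\end{theorem}

The factor $P\{\chi\ge s\}$ is the Gaussian tail at $x=1/2$, so the
expression in braces is the cost of the supremum. For fixed $\gamma$ and
$s\to\infty$, the behavior of $p_\gamma$ belongs to the classical theory of
Gaussian extremes, see \citet{Piterbarg}. We need \eqref{twosided} because
it is uniform in $\gamma$.

\begin{example}
If $G$ is a projection of rank $d$, then
\[
\Psi(s)=\Bigl\{1+\frac{(s-d)^{3/2}}{\sqrt2\,s}\Bigr\}P\{\chi^2_d\ge s\}.
\]
The supremum costs a bounded factor exactly as long as $s-d=O(d^{2/3})$.
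For $s\ge2d$ it costs a factor of order $s^{1/2}$.
\end{example}

\begin{example}
The analogue of Theorem~\ref{th:main} at a fixed $x\in(0,1/2)$ is false.
Take real weights $y_i=N^{-1/2}$ and $0<u<1/2-x$. Then
$P\{Y(x)\ge uN^{1/2}\}$ decays exponentially in $N$ with rate
\[
\int_0^u\frac{u-v}{(x+v)(1-x-v)}\,dv<\frac{u^2}{2x(1-x)},
\]
and the right side is the Gaussian rate. Hence the theorem cannot be proved
by comparing the two processes point by point.
\end{example}

\section{\bf Change--point detection}\label{s:cp}

Under the null hypothesis of no change we require only the following.

\begin{assumption}\label{as:exch}
$X_1,\ldots,X_N$ are exchangeable.
\end{assumption}

The projection, or more generally the weighting, is described by a bounded
linear operator $\hat A$ which may be estimated from the data.

\begin{assumption}\label{as:sym}
$\hat A$ is a measurable function of $X_1,\ldots,X_N$ which does not depend
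on their order.
\end{assumption}

Put $\hat y_i=N^{-1/2}\hat A(X_i-\bar X_N)$, let $\hat\gamma$ be the
eigenvalues of the Gram matrix of the $\hat y_i$, and define
\[
T=\max_{1\le k\le N}\|\hat y_1+\cdots+\hat y_k\|^2 .
\]
The P--value suggested by the Brownian bridge limit is $p_{\hat\gamma}(T)$.

\begin{theorem}\label{th:cp}
If Assumptions \ref{as:exch} and \ref{as:sym} hold, then for every $N$ and
every $0<\alpha<1$,
\[
P\{p_{\hat\gamma}(T)\le\alpha\}\le c_*\alpha .
\]
Moreover, \eqref{intro1} holds.
\end{theorem}

The error is relative, so the bound survives a Bonferroni correction over
any number of segments or values of $d$. An exact test can always be
obtained by permutation, see \citet{AH}. The proof shows that its P--value
is at most $c_*p_{\hat\gamma}(T)$ for every data set, including at levels
too small to be simulated.

\begin{example}
The choice $\hat A=\sum_{j\le d}\hat\lambda_j^{-1/2}\hat v_j\otimes\hat v_j$
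gives $T=T_{N,d}$ and $p_{\hat\gamma}(t)=P\{K_d\ge t\}$. Here $d$ may be any
function of $\hat C$ not exceeding its rank. This covers selection by
explained variance or from the scree plot.
\end{example}

\begin{example}
The identity operator gives the fully functional statistic of \citet{ARS},
with $\hat\gamma_j=\hat\lambda_j$. The operator
$(\hat C+\hat\lambda_1\mathrm{Id})^{-1/2}$ gives the statistic of
\citet{KRW}, with
$\hat\gamma_j=\hat\lambda_j/(\hat\lambda_j+\hat\lambda_1)$. In both cases we
mean the version based on the sample covariance, since lag--window estimators
violate Assumption~\ref{as:sym}.
\end{example}

Our proof does not give a numerical value for $c_*$, and $c_*=1$ is
impossible. Indeed, if $N=d+1$ and $\hat\lambda_d>0$, the Gram matrix is the
centering projection and $T_{N,d}=\max_kk(1-k/N)\ge d/4$. Since
$P\{K_d\ge d/4\}\to1/2$, we must have $c_*\ge2$. The next section shows that
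at fixed levels below $1/2$ the best factor tends to one as $d$ grows.

\section{\bf Increasing number of projections}\label{s:inc}

Let $W$ be a two--sided Wiener process and
\[
\mathcal M=\max_{-\infty<v<\infty}\{W(v)-v^2\},\qquad
\kappa=2\sqrt2\,E\mathcal M .
\]
The distribution of $\mathcal M$ is continuous, and
$2^{1/3}E\mathcal M=0.99619\ldots$, see \citet{Groeneboom} and \citet{JLM}.
Hence $E\mathcal M\approx0.7907$ and $\kappa\approx2.236$. Write
$t_d(z)=d/4+z(d/8)^{1/2}$.

\begin{theorem}\label{th:second}
As $d\to\infty$, both $\Pi_d(t_d(z))$ and $P\{K_d\ge t_d(z)\}$ are equal to
\[
1-\Phi(z)+\kappa\varphi(z)d^{-1/6}+o(d^{-1/6}),
\]
uniformly for $z$ in compact subsets of $(0,\infty)$.
\end{theorem}

The restriction $z>0$ is necessary, because the example with $N=d+1$ gives
$\Pi_d(t_d(z))=1$ for $z\le0$.

\begin{corollary}\label{cor}
Let $0<\alpha<1/2$, $\Phi(z_\alpha)=1-\alpha$ and
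$P\{K_d\ge k_{d,\alpha}\}=\alpha$. Then
$\Pi_d(k_{d,\alpha})=\alpha+o(d^{-1/6})$. The same holds if $k_{d,\alpha}$
is replaced by
\begin{equation}\label{corrected}
d/4+z_\alpha(d/8)^{1/2}+d^{1/3}E\mathcal M .
\end{equation}
\end{corollary}

At the 5\% level the leading error of the normal calibration is about
$0.23\,d^{-1/6}$. This term falls below one percentage point only when $d$
exceeds $10^8$. The correction is already effective for small $d$. For $d=5$
the normal critical value is $2.55$, formula \eqref{corrected} gives $3.90$,
and the quantile tabulated by \citet{Kiefer} corresponds to
$k_{5,0.05}=4.00$.

\appendix

\section{\bf Proofs of the results of Section~\ref{s:comp}}\label{a:comp}

The letter $c$ stands for positive absolute constants which may change from
line to line. We begin with two lemmas on Gaussian quadratic forms.

\begin{lemma}\label{l:dens}
Let $V=\sum_{j\ge1}\beta_j(Z_j^2-1)$ be a finite sum with
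$\beta_1\ge\beta_2\ge\cdots\ge0$ and $\sum_j\beta_j^2=1$. Its density $f$
satisfies $f\ge1/c$ on $[0,2]$ and $f\le c$ on $[-1/4,\infty)$.
\end{lemma}

\begin{proof}
A shifted sum of independent gamma variables is self--decomposable, and
self--decomposable laws are unimodal \citep{Yamazato}. So we may take $f$
nondecreasing to the left of a mode and nonincreasing to the right of it.

By diagonal selection and Lindeberg's theorem, every sequence of such
variables has a subsequence converging in law to
\[
\beta_0^*Z_0+\sum_{j\ge1}\beta_j^*(Z_j^2-1),\qquad
\beta_j^*\ge0,\quad\tfrac12(\beta_0^*)^2+\sum_{j\ge1}(\beta_j^*)^2=1 .
\]
Either $\beta_0^*>0$ or $\sum_{j\ge1}\beta_j^*\ge1$, so the support of the
limit contains $[-1,\infty)$. Hence $P\{-1<V<0\}$ and $P\{2<V<3\}$ are
bounded below by a positive absolute constant. Unimodality gives the lower
bound on $f$.

As $\beta_1\to1$, $V$ tends to $Z_1^2-1$, whose density is strictly
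decreasing on $(-1,\infty)$. So there is an absolute $\epsilon>0$ such that
$\beta_1^2>1-\epsilon$ implies $P\{-1<V<-3/4\}>P\{-3/4<V<-1/2\}$. The mode
is then below $-1/2$, and $f\le4$ on $[-1/4,\infty)$.

Now let $\beta_1^2\le1-\epsilon$. If $\beta_2^2\ge\epsilon/4$, the density
of $\beta_1Z_1^2+\beta_2Z_2^2$ is at most $(4\beta_1\beta_2)^{-1/2}\le c$,
and so is $f$. Otherwise Bernoulli's inequality gives
\[
|Ee^{itV}|\le\prod_{j\ge2}(1+4\beta_j^2t^2)^{-1/4}
\le\prod_{j\ge2}(1+\epsilon t^2)^{-\beta_j^2/\epsilon}
\le(1+\epsilon t^2)^{-1},
\]
and $f\le c$ by Fourier inversion.
\end{proof}

For $s>m$ put
\[
\Delta=s-m,\quad Q=P\{\chi\ge s\},\quad X=\theta(\chi-s),\quad
\tilde\gamma_j=\frac{\gamma_j}{1-2\theta\gamma_j},\quad
b^2=\sum_j\tilde\gamma_j^2 .
\]
We have
$\Delta=\sum_j(\tilde\gamma_j-\gamma_j)=2\theta\sum_j\gamma_j\tilde\gamma_j$.
Also $\tilde\gamma_j=\gamma_j(1+2\theta\tilde\gamma_j)
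\le\gamma_j(2+2\theta\Delta)$, since $\tilde\gamma_j\le\gamma_j+\Delta$.
Therefore
\begin{equation}\label{elem}
2\theta^2\sum_j\gamma_j^2\le\theta\Delta\le2(\theta b)^2,\qquad
(\theta b)^2\le\theta\Delta(1+\theta\Delta).
\end{equation}

\begin{lemma}\label{l:tail}
If $\theta b\ge1$, then $\theta\Delta\ge1/2$ and, with $u_-=\max(-u,0)$,
\begin{gather}
P\{X\ge u\}\le c(1+u_-)e^{-u}Q\quad\text{for all real }u,\label{t1}\\
P\{X\ge1\}\ge Q/c,\qquad Q\ge e^{-2\theta\Delta}/c.\label{t2}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{elem}. Under the measure with density
$e^X/Ee^X$, the variable $(\chi-s)/b$ is distributed as $V$ in
Lemma~\ref{l:dens}, with $\beta_j=\tilde\gamma_j/b$. Thus
\[
P\{X\ge u\}=e^{-u}J(u)Ee^X,\qquad
J(u)=\frac1{\theta b}\int_0^\infty e^{-v}
f\Bigl(\frac{u+v}{\theta b}\Bigr)dv .
\]
Lemma~\ref{l:dens} gives $\theta bJ(u)\ge1/c$ for $0\le u\le1$ and
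$\theta bJ(u)\le c$ for $u\ge-\theta b/4$. For $u<-\theta b/4$ we use
$J\le1$ to get $\theta bJ(u)\le4u_-$. This proves \eqref{t1} and the first
part of \eqref{t2}. For the second part, $Ee^X\ge e^{-\theta\Delta}$ by
Jensen's inequality, and $\theta b\le1+\theta\Delta\le e^{\theta\Delta}$ by
\eqref{elem}.
\end{proof}

The next lemma compares a biased sign with a normal variable. \citet{P06}
proved such a comparison with $\tau=1$ and exponent five, and \citet{KS}
obtained a variance smaller than one for exponential moments. We need a
smaller variance for truncated moments. The proof uses the zero bias
identity of \citet{GR}.

\begin{lemma}\label{l:two}
Let $\sigma=\pm1$ have mean $\mu$, and put $\xi=\sigma-\mu$ and
$\tau^2=1-\mu^2/10$. For all real $a$ and all integers $k\ge8$,
\[
E(\pm\xi-a)_+^k\le E(\tau Z-a)_+^k .
\]
\end{lemma}

\begin{proof}
Replacing $\mu$ by $-\mu$ and integrating in $a$, we see that it is enough
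to treat the plus sign and $k=8$. Let $\sigma^*$ be uniform on $[-1,1]$. We
first show that
\begin{equation}\label{zb}
(1-\mu^2)E(\sigma^*+a)_+^6\le\tau^2E(\sigma+a)_+^6\quad\text{for all }a.
\end{equation}
Both sides vanish if $a\le-1$. If $-1<a\le1$, then \eqref{zb} follows from
$(1-\mu)(1+a)/7\le4/7<\tau^2$. If $a>1$, put $t=1/a$, $u=1+3t^2$ and
$v=3t+t^3$. Then $(1+t\sigma)^3=u+\sigma v$ and
\[
E(1+t\sigma^*)^6=1+5t^2+3t^4+t^6/7\le u^2-v^2/9 .
\]
Since $1-0.19\mu^2\ge\tau^4$,
\begin{align*}
\tau^2E(u+\sigma v)^2-(1-\mu^2)(u^2-v^2/9)
&=\tfrac9{10}\mu^2u^2+2\tau^2\mu uv+\tfrac{10}9(1-0.19\mu^2)v^2\\
&\ge\tfrac9{10}\bigl(\mu u+\tfrac{10}9\tau^2v\bigr)^2\ge0,
\end{align*}
and \eqref{zb} is proved.

Let $\phi(u)=(u-a)_+^8$. With $Z$ independent of $\sigma$ and $\sigma^*$,
put $Z^{(r)}=(1-r)^{1/2}\tau Z$ and $F(r)=E\phi(r^{1/2}\xi+Z^{(r)})$. Direct
calculation gives $E\xi\psi(\xi)=(1-\mu^2)E\psi'(\sigma^*-\mu)$ for
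continuously differentiable $\psi$. Together with Gaussian integration by
parts, this yields for $0<r<1$
\[
2F'(r)=(1-\mu^2)E\phi''\bigl(r^{1/2}(\sigma^*-\mu)+Z^{(r)}\bigr)
-\tau^2E\phi''\bigl(r^{1/2}(\sigma-\mu)+Z^{(r)}\bigr).
\]
By \eqref{zb}, applied given $Z$, this is nonpositive. Hence $F(1)\le F(0)$.
\end{proof}

From now on we use the time $\mu=2x-1\in[-1,1]$. Put
\[
\sigma_i(\mu)=2I\{U_i\le x\}-1,\quad\xi_i(\mu)=\sigma_i(\mu)-\mu,\quad
S(\mu)=\Bigl\|\sum_iy_i\xi_i(\mu)\Bigr\|^2=4\|Y(x)\|^2 .
\]

\begin{lemma}\label{l:mom}
For all $\mu$ and $a$ we have $E(S(\mu)-a)_+^8\le E(\tau^2\chi-a)_+^8$,
where $\tau^2=1-\mu^2/10$.
\end{lemma}

\begin{proof}
We replace the $\xi_i(\mu)$ by $\tau Z_i$ one at a time. If $y_i\ne0$ and
the other variables are fixed, the integrand is a positive multiple of
$(v^2-r^2)_+^8$ or of $(v^2+r^2)^8$, where $r\ge0$ and $v$ is a translate of
$\xi_i(\mu)$. Now
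\begin{align*}
(v^2-r^2)_+^8&=\sum_\pm(\pm v-r)_+^8\{(\pm v-r)+2r\}^8,\\
(v^2+r^2)^8&=c\int_0^{2\pi}(v\cos\omega+r\sin\omega)^{16}d\omega .
\end{align*}
Both are mixtures, with nonnegative weights, of functions $(\pm v-a')_+^k$
with $k\ge8$. By Lemma~\ref{l:two}, no replacement decreases the
expectation.
\end{proof}

Let $\mathcal F_\mu$ be generated by the $\sigma_i(\cdot)$ up to time $\mu$.
The processes $\xi_i(\mu)/(1-\mu)$, $\mu<1$, are independent martingales.
Consequently
\[
H(\mu)=\sum_ig_{ii}\frac{\xi_i(\mu)}{1-\mu},\qquad
R(\mu)=\sum_{i\ne\ell}g_{i\ell}\frac{\xi_i(\mu)\xi_\ell(\mu)}{(1-\mu)^2}
\]
are martingales. Since $\xi_i^2=1-\mu^2-2\mu\xi_i$,
\begin{equation}\label{dec}
S(\mu)=m(1-\mu^2)-2\mu(1-\mu)H(\mu)+(1-\mu)^2R(\mu).
\end{equation}
Taking conditional expectations and eliminating $R(\mu)$, we obtain for
$\mu\le\nu<1$
\begin{equation}\label{cond}
E[S(\nu)\mid\mathcal F_\mu]=r^2S(\mu)+2r(\nu-\mu)\{m-H(\mu)\},
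\qquad r=\frac{1-\nu}{1-\mu}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{th:order}]
The product $\theta b$ increases continuously from $0$ to $\infty$ with $s$.
At the point where it equals one, \eqref{elem} and \eqref{t2} give
$Q\ge1/c$. So if $\theta b\le1$, then $Q\ge1/c$, and also $Q\le\Psi(s)\le3Q$
because $\Delta^2\theta/s\le\theta\Delta\le2$. Since $p_\gamma(s/4)\ge Q$
always, the theorem holds in this case. We now assume $\theta b\ge1$ and
introduce two time scales,
\[
w=(\theta s)^{-1/2},\qquad h=(\theta\Delta)^{-1},\qquad
\text{so that}\quad\Psi(s)=(1+w/h)Q .
\]

\emph{Upper bounds.} Since $\Psi$ is continuous, it suffices to bound
$P\{\sup_\mu S(\mu)>s\}$. By the symmetry $U_i\mapsto1-U_i$ we may restrict
$\mu$ to $[-1,0]$. The $\sigma_i(0)$ are independent symmetric signs and
$\sum_ig_{ii}^2\le\sum_j\gamma_j^2$. Doob's inequality for $e^{2\theta H}$,
\eqref{elem} and \eqref{t2} therefore give
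\begin{equation}\label{Hb}
P\Bigl\{\sup_{\mu\le0}H(\mu)>2\Delta\Bigr\}
\le\exp\Bigl(-4\theta\Delta+2\theta^2\sum_ig_{ii}^2\Bigr)
\le e^{-3\theta\Delta}\le cQ .
\end{equation}

Let $\eta=\min(w,h)$ and fix $\nu\in(-1,0]$. Let $E_\nu$ be the event that
$S(\mu)>s$ and $H(\mu)\le2\Delta$ for some
$\mu\in[\nu-\eta,\nu]\cap[-1,0]$. For such a $\mu$ we have
$0\le1-r\le\nu-\mu\le\eta$ and $m-H(\mu)\ge s-3\Delta$. By \eqref{cond},
\[
E[S(\nu)\mid\mathcal F_\mu]\ge r^2s+2r(1-r)s-6\eta\Delta
\ge s-\eta^2s-6\eta\Delta\ge s-7/\theta .
\]
By Jensen's inequality, the nonnegative martingale
$\mu\mapsto E[(\theta(S(\nu)-s)+8)_+^8\mid\mathcal F_\mu]$ reaches the level
one on $E_\nu$. Put $\tau^2=1-\nu^2/10$ and $a=\nu^2/(10w^2)$. Doob's
inequality and Lemma~\ref{l:mom} yield
\[
P(E_\nu)\le E(\tau^2X-a+8)_+^8\le E(X-a+9)_+^8\le ce^{-a}Q .
\]
The middle step holds because $\tau^2X\le X+1$ if $X\ge-9$, while
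$\tau^2X+8<0$ if $X<-9$. The last step is \eqref{t1}. Summing over the
points $\nu=-k\eta>-1$ and adding \eqref{Hb}, we get the bound
\[
cQ\sum_{k\ge0}e^{-k^2\eta^2/(10w^2)}\le cQ(1+w/\eta)\le c\Psi(s).
\]
This proves \eqref{upper}. To obtain the upper bound in \eqref{twosided},
take orthonormal vectors $e_j$ and apply \eqref{upper} to the vectors
$(\gamma_j/n)^{1/2}e_j$, each repeated $n$ times. Then let $n\to\infty$, and
use Donsker's theorem and the continuity of $\Psi$.

\emph{Lower bound.} It remains to show $p_\gamma(s/4)\ge Qw/(ch)$. Let
\[
\tilde S(\mu)=4\sum_j\gamma_jB_j^2((1+\mu)/2),\qquad
L=\int_0^{w/4}I\{\tilde S(\mu)\ge s\}d\mu .
\]
Note that $w^2\le2$, since $\theta s\ge\theta\Delta\ge1/2$. The variable
$\tilde S(\mu)$ is distributed as $(1-\mu^2)\chi$, and
$s/(1-\mu^2)\le s+1/\theta$ for $0\le\mu\le w/4$. Thus $EL\ge wQ/c$ by
\eqref{t2}.

For $0\le\mu<\nu\le w/4$, the standardized values of $B_j$ at the two
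corresponding times have correlation $\rho=\exp(\artanh\mu-\artanh\nu)$.
They can be written as
$\{(1+\rho)/2\}^{1/2}Z_j\pm\{(1-\rho)/2\}^{1/2}Z_j'$, where $(Z_j')$ is an
independent copy of $(Z_j)$. Define $\chi'$ and $X'$ from the $Z_j'$. If
both $\tilde S(\mu)$ and $\tilde S(\nu)$ are at least $s$, then
$(1+\rho)\chi+(1-\rho)\chi'\ge2s$. This means $X\ge-\delta X'$, where
\[
\delta=\frac{1-\rho}{1+\rho}=\tanh\frac{\artanh\nu-\artanh\mu}2
\in\Bigl[\frac{\nu-\mu}3,\frac12\Bigr].
\]
The derivative of $a\mapsto\log Ee^{aX}$ is convex, equals $-\theta\Delta$
at $0$ and vanishes at $1$. Hence $Ee^{aX}\le e^{-a\theta\Delta/2}$ for
$0\le a\le1$. Applying \eqref{t1} given $X'$, we find
\[
P\{\tilde S(\mu)\ge s,\ \tilde S(\nu)\ge s\}
\le cQ\,E\bigl(e^{\delta X'}+e^{2\delta X'}\bigr)
\le cQe^{-(\nu-\mu)/(6h)} .
\]
Therefore $EL^2\le cQwh$, and
$p_\gamma(s/4)\ge P\{L>0\}\ge(EL)^2/EL^2\ge Qw/(ch)$.
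\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
The case $\gamma_1=0$ is trivial. If $4t>m$, combine \eqref{upper} and
\eqref{twosided}. If $4t\le m$, then $p_\gamma(t)\ge P\{\chi\ge m\}\ge1/c$
by the first paragraph of the preceding proof.
\end{proof}

\section{\bf Proof of the result of Section~\ref{s:cp}}\label{a:cp}

\begin{proof}[\bf Proof of Theorem~\ref{th:cp}]
Take the $U_i$ independent of the data and rearrange the observations in
increasing order of the $U_i$. By Assumption~\ref{as:exch} the law of the
sample is unchanged, and by Assumption~\ref{as:sym} neither $\hat A$ nor
$\hat\gamma$ changes. Since $\sum_i\hat y_i=0$, the statistic of the
rearranged sample is
\begin{equation}\label{perm}
T^*=\sup_x\Bigl\|\sum_i\hat y_iI\{U_i\le x\}\Bigr\|^2=\sup_x\|Y(x)\|^2,
\end{equation}
where $Y$ has the weights $\hat y_i$. Given the data, the set
$\{t:p_{\hat\gamma}(t)\le\alpha\}$ is a half--line. For each of its points
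$t$, Theorem~\ref{th:main} bounds the conditional probability of $T^*\ge t$
by $c_*\alpha$. Letting $t$ decrease to the endpoint and taking expectations
proves the first claim.

For $T_{N,d}$ the Gram matrix is a projection of rank $d$ whenever
$\hat\lambda_d>0$. So \eqref{perm} and Theorem~\ref{th:main} also give the
upper bound in \eqref{intro1}. For the lower bound, let the $X_i$ be
independent standard normal vectors in a $d$--dimensional subspace. As
$N\to\infty$, Donsker's theorem and the law of large numbers show that
$T_{N,d}$ converges in law to $K_d$, whose distribution is continuous.
\end{proof}

\section{\bf Proofs of the results of Section~\ref{s:inc}}\label{a:inc}

We keep the notation $S$, $H$, $R$ of Appendix~\ref{a:comp}. For each $d$
let $G$ be a projection of rank $d$ and of arbitrary size, so that $m=d$.
Let $A$ be $G$ with its diagonal replaced by zeros. Then $\|A\|\le1$ and
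$a:=\tr A^2\le d$. With $\sigma=(\sigma_i(0))$ we have $S(0)=d+R(0)$, where
$R(0)=\sigma^TA\sigma$ has variance $2a$.

We use the following bound of \citet{SZ}. For a symmetric matrix $A\ne0$
with zero diagonal and independent symmetric signs, the Kolmogorov distance
between $\sigma^TA\sigma/(2\tr A^2)^{1/2}$ and $Z$ is at most
$c(\tr A^4)^{1/2}/\tr A^2$. In our case this gives
\begin{equation}\label{BE}
\sup_u\bigl|P\{R(0)\le u(2a)^{1/2}\}-\Phi(u)\bigr|\le ca^{-1/2}.
\end{equation}
The gain from maximizing over time is measured by
\[
D=d^{-1/3}\sup_{|\mu|\le1/2}\{S(\mu)-S(0)\}.
\]

\begin{lemma}\label{l:local}
There are sets $\mathcal G_d$ of sign vectors with
$P\{\sigma\notin\mathcal G_d\}\le cd^{-1/4}$ such that
\begin{equation}\label{Dtail}
P\{D\ge u\mid\sigma\}\le cu^{-3/2},\qquad u>0,\ \sigma\in\mathcal G_d .
\end{equation}
If $a/d\to1$, then also
\begin{equation}\label{Dlim}
\sup_{\sigma\in\mathcal G_d}\sup_u
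\bigl|P\{D\ge u\mid\sigma\}-P\{4\mathcal M\ge u\}\bigr|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $q=A\sigma$, and define $\mathcal G_d$ by the conditions
\[
|H(0)|+|R(0)|\le d^{5/8},\quad
\max_\pm\Bigl|\sum_i(1\pm\sigma_i)q_i^2-a\Bigr|\le d^{5/8},\quad
\sum_iq_i^4\le d^{5/4}.
\]
We have $EH^2(0)\le d$ and $ER^2(0)\le2d$. The sum
$\sum_iq_i^2=\sigma^TA^2\sigma$ has mean $a$ and variance at most
$2\tr A^4\le2d$. Next,
\[
\sum_i\sigma_iq_i^2=\sum_i(A^2)_{ii}\sigma_i
+\sum_{i,k,\ell\ \mathrm{distinct}}A_{ik}A_{i\ell}\sigma_i\sigma_k\sigma_\ell
\]
has second moment at most $7\sum_i(A^2)_{ii}^2\le7d$. Finally,
$E\sum_iq_i^4\le3\sum_i(A^2)_{ii}^2\le3d$. Markov's inequality gives
$P\{\sigma\notin\mathcal G_d\}\le cd^{-1/4}$.

For the rest of the proof we condition on $\sigma\in\mathcal G_d$. The path
of $S$ for $\mu\ge0$ depends only on the $U_i$ with $\sigma_i=-1$, and the
path for $\mu\le0$ only on the others. The two halves are thus independent.
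The map $U_i\mapsto1-U_i$ interchanges them and preserves $\mathcal G_d$, so
it suffices to study $0\le\mu\le1/2$.

The processes $\zeta_i(\mu)=\xi_i(\mu)/(1-\mu)-\sigma_i$ are independent
centered martingales with $E\zeta_i^2(\mu)=2(1-\sigma_i)\mu/(1-\mu)$. Hence
$M_1=2\sum_iq_i\zeta_i$, $M_2=\zeta^TA\zeta$ and $M_3=\sum_ig_{ii}\zeta_i$
are martingales, with
\begin{equation}\label{Mvar}
EM_1^2=\frac{8\mu}{1-\mu}\sum_i(1-\sigma_i)q_i^2\le cd\mu,\quad
EM_2^2\le cd\mu^2,\quad EM_3^2\le cd\mu .
\end{equation}
By \eqref{dec},
\begin{equation}\label{incr}
S(\mu)-S(0)=-d\mu^2+(1-\mu)^2(M_1+M_2)-2\mu(1-\mu)M_3-\varepsilon(\mu),
\end{equation}
where $\varepsilon(\mu)=\mu\{2(1-\mu)H(0)+(2-\mu)R(0)\}$. On $\mathcal G_d$,
\[
|\varepsilon(\mu)|\le2\mu d^{5/8}\le d\mu^2/2+2d^{1/4}.
\]

Write $\mu=vd^{-1/3}$ and let $u\ge8$. If \eqref{incr} exceeds $ud^{1/3}/2$,
then $d^{-1/3}\sum_j|M_j(\mu)|\ge(u+v^2)/4$. We apply Doob's inequality and
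\eqref{Mvar} on the blocks $0\le v\le u^{1/2}$ and
$2^{k-1}u^{1/2}\le v\le2^ku^{1/2}$, $k\ge1$, restricted to $\mu\le1/2$. The
total probability is at most
\[
c\sum_{k\ge0}\frac{2^ku^{1/2}}{(4^ku)^2}\le cu^{-3/2}.
\]
This proves \eqref{Dtail}, which is trivial for $u<8$. In the same way, for
$v_0\ge3$,
\begin{equation}\label{far}
P\{S(\mu)\ge S(0)\text{ for some }v_0d^{-1/3}\le\mu\le1/2\}\le cv_0^{-3}.
\end{equation}

Now let $a/d\to1$ and take any sequence of sign vectors
$\sigma\in\mathcal G_d$. Uniformly for bounded $v$, the terms $M_2$,
$\mu M_3$ and $\varepsilon$ are $o_P(d^{1/3})$. If $\sigma_i=-1$, then
$\zeta_i$ has finite variation and a single jump, of size $2/(1-\mu_i)$, at
a time $\mu_i$ which is uniform on $(0,1)$. So the jumps of $M_1$ are at
most $8d^{5/16}=o(d^{1/3})$, and its quadratic variation is
\[
16\sum_{i:\,\sigma_i=-1}q_i^2(1-\mu_i)^{-2}I\{\mu_i\le\mu\}.
\]
This has mean $(8v+o(1))d^{2/3}$ by \eqref{Mvar}, and variance at most
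$c\sum_iq_i^4=o(d^{4/3})$. A martingale whose jumps tend to zero uniformly
and whose quadratic variation tends to $8v$ converges weakly to
$8^{1/2}W(v)$ \citep[Theorem 7.1.4]{EK}. Combining the two halves, we obtain
\[
d^{-1/3}\{S(vd^{-1/3})-S(0)\}\to8^{1/2}W(v)-v^2
\]
weakly on compact intervals. In view of \eqref{far}, $D$ converges in law to
the maximum of the limit. The substitution $v=2v'$ shows that this maximum
is distributed as $4\mathcal M$. Its distribution is continuous and the
sequence of sign vectors was arbitrary, so \eqref{Dlim} follows.
\end{proof}

\begin{lemma}\label{l:exp}
Let $z_d\to z>0$, $s=d+z_d(2d)^{1/2}$ and $P_d=P\{\sup_\mu S(\mu)\ge s\}$.
If $a/d\to\rho<1$, then $\limsup P_d<1-\Phi(z)$. If $a/d\to1$, then
\[
P_d=1-\Phi\bigl(z_d(d/a)^{1/2}\bigr)+\kappa\varphi(z)d^{-1/6}+o(d^{-1/6}).
\]
\end{lemma}

\begin{proof}
For $\mu\le-1/2$, \eqref{dec} gives $S(\mu)\le3d/4+4|H(\mu)|+4|R(\mu)|$. By
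Doob's inequality and symmetry,
$P\{\sup_{|\mu|\ge1/2}S(\mu)\ge d\}=O(1/d)$. With
$\Xi=d^{-1/3}(s-S(0))$, which is a function of $\sigma$, we therefore have
\[
P_d=P\{\Xi\le0\}+P\{0<\Xi\le D\}+O(1/d).
\]

Suppose $a/d\to\rho<1$. Then $R(0)/(2d)^{1/2}$ converges in law to
$\rho^{1/2}Z$, by \eqref{BE} if $\rho>0$ and by Chebyshev's inequality if
$\rho=0$. Since $D=O_P(1)$, we get $P_d\to P\{\rho^{1/2}Z\ge z\}<1-\Phi(z)$.

Suppose $a/d\to1$. By \eqref{BE},
$P\{\Xi\le0\}=1-\Phi(z_d(d/a)^{1/2})+O(d^{-1/2})$. The same bound shows that
for fixed $0\le u<u'$,
\[
d^{1/6}P\{u<\Xi\le u'\}\to2^{-1/2}\varphi(z)(u'-u),
\]
and that $\sup_ud^{1/6}P\{u<\Xi\le u+1\}\le c$ for large $d$. We evaluate
$d^{1/6}P\{0<\Xi\le D\}$ by conditioning on $\sigma$. Sign vectors outside
$\mathcal G_d$ contribute $O(d^{-1/12})$. By \eqref{Dtail}, those in
$\mathcal G_d$ with $\Xi>n$ contribute at most $c\sum_{k\ge n}k^{-3/2}$. On
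$0<\Xi\le n$ we use \eqref{Dlim}. Letting $d\to\infty$ and then
$n\to\infty$, we conclude that
\[
d^{1/6}P\{0<\Xi\le D\}\to
2^{-1/2}\varphi(z)\int_0^\infty P\{4\mathcal M\ge u\}du=\kappa\varphi(z).
\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:second}]
It is enough to consider sequences $z_d\to z>0$. By \eqref{perm},
$\Pi_d(t_d(z_d))$ is at most the supremum of $P_d$ over all projections $G$
of rank $d$. Choose $G$ within $1/d$ of this supremum. Every subsequence has
a further subsequence along which $a/d$ converges. Since $a\le d$, both
cases of Lemma~\ref{l:exp} give
\begin{equation}\label{final}
\Pi_d(t_d(z_d))\le1-\Phi(z_d)+\kappa\varphi(z)d^{-1/6}+o(d^{-1/6}).
\end{equation}
Next, take as weights the vectors $n^{-1/2}e_1,\ldots,n^{-1/2}e_d$, each
repeated $n$ times. By Donsker's theorem we can choose $n=n(d)\ge d$ such
that $|P_d-P\{K_d\ge t_d(z_d)\}|\le1/d$. Here $a=d-d/n\ge d-1$, so
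Lemma~\ref{l:exp} shows that $P\{K_d\ge t_d(z_d)\}$ has the expansion on the
right side of \eqref{final}. The lower bound in \eqref{intro1} completes the
proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
By Theorem~\ref{th:second}, $k_{d,\alpha}=t_d(z_d)$ with
$z_d\to z_\alpha>0$, and $\Pi_d(k_{d,\alpha})$ differs from
$P\{K_d\ge k_{d,\alpha}\}=\alpha$ by $o(d^{-1/6})$. The value
\eqref{corrected} equals $t_d(z_\alpha+\kappa d^{-1/6})$, so the second
claim follows from the same theorem and a Taylor expansion of $\Phi$.
\end{proof}

\end{document}
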